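# How Many Images Can a Secret Rotation Protect? An Exact Law for Seed-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed-based watermark can be hidden by rotating the latent space with a secret orthogonal matrix. Recent work evaluates the security of this design for particular embeddings and against a particular estimator. We determine its limit over all embeddings, all decoders and all attackers.

Consider a latent space of dimension $L$, a payload of $M$ bits with $1\ll M\ll\log L$, and Gaussian noise of variance $\sigma^2$. The best system protects
$$(\kappa+o(1))\,\frac{L^2}{M\ln 2}$$
images. The constant $\kappa$ is an explicit function of $\sigma$, given by the logarithmic energy of a free convolution. Below this number, a system with a quadratic decoder prevents key estimation, spoofing with an estimated key, and recognition of new watermarked images. Above it, every reliable system lets an attacker recognize new watermarked images with constant advantage. The same law holds for zero-bit watermarking.

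Both directions follow from an approximate convexity theorem that compares watermarked seeds with Gaussian observations of the key. For larger payloads we prove an upper bound of order $L^2/M$, which rules out perfect security against unrestricted attackers.

## 1 Introduction

Seed-based watermarking changes the distribution of the Gaussian seed of a diffusion model, and reads the mark by inverting the generation [3, 4]. Gesny and Giboulot [1] separate this mechanism from the generative model, which they reduce to additive Gaussian noise. They stress that the provider keeps one key and that each user keeps one message. Security is then a number: how many images may be released before the key leaks?

Their system, SSB, places a public lattice code behind a secret rotation. They compute its security against principal component analysis (PCA) and find parameters for which PCA never succeeds. Their later post-hoc system [2] has the same kind of guarantee. This leaves open what other estimators can do, and what the best code behind the rotation can achieve.

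Counting observations goes back to Shannon's unicity distance [7]. It was brought to watermarking, for specific modulations, in [8, 9], and the effective key length of [10] accounts for the usefulness of approximate keys. Information-theoretic studies of generative watermarking [11, 12] treat trade-offs between rate, distortion, detection error and key rate. Pseudorandom codes [5], also combined with secret rotations [6], give guarantees against efficient attackers under computational assumptions. To our knowledge, none of these works determines the lifetime of a reused rotation.

The difficulty is that the key has about $L^2/2$ parameters and the designer may use any nonlinear code. For Gaussian observations, mutual information is jointly concave in the signal-to-noise ratios [13], and this property yields exact asymptotics [14]. Kireeva and Mourrat [15] showed that joint concavity fails for general channels, even in the large-system limit.

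We make three contributions. First, we show that joint concavity holds asymptotically for slightly noised seeds whose likelihood ratio is subpolynomial. Second, we deduce a limit on the lifetime of every rotation-keyed system. Third, we construct a system that attains this limit.

## 2 The lifetime of a secret rotation

Statements are given in the main text and proofs in Appendix B. Notation is collected in Appendix A. Throughout, $\gamma=\mathcal N(0,I_L)$, $n=L^2$, $\sigma>0$ is fixed, and
$$\rho=\frac1{1+\sigma^2},\qquad H=M\ln2 .$$
The channel $T_t$ maps $x$ to $\sqrt t\,x+\sqrt{1-t}\,\mathbf g$, where $\mathbf g\sim\gamma$.

### 2.1 Watermarking systems

**Definition 1 (Rotation-keyed system).** A system consists of public laws $P_{\mathbf m}$ on $\mathbb R^L$, one for each $\mathbf m\in\{0,1\}^M$, and a public decoder $d$, which may reject. The key $U$ is Haar distributed on $O(L)$. Alice embeds $\mathbf m$ in the seed $z=Ux$, with a fresh $x\sim P_{\mathbf m}$. Bob receives $z+\sigma\mathbf g$ and outputs $d(\sqrt\rho\,U^\top(z+\sigma\mathbf g))$. The *decoding error* is $\max_{\mathbf m}(T_\rho P_{\mathbf m})(d\ne\mathbf m)$.

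A secret carrier with $M'\le L$ orthonormal columns, as in SSB, is the special case where the last $L-M'$ coordinates of $x$ are independent standard Gaussians.

### 2.2 Security against every estimator

**Problem.** The failure of PCA says nothing about other attacks. Secrecy of $U$ alone is not sufficient either: a system that writes the message in the norm of the seed leaks nothing about $U$, yet anyone can spoof it.

**Threat model.** As in [1], Eve knows the system and holds $N$ noiseless seeds $z_1,\dots,z_N$ of one user, Camille. We also give her Camille's message and unlimited computation. In [1], security ends as soon as one component of the key is exposed. A version of this criterion that applies to every system asks whether Eve has learned enough to tell Camille's next seed from an unwatermarked one.

**Definition 2 (Advantage).**
$$\mathrm{Adv}(N)=\max_{\mathbf m}\ \mathbb E\,\big\|\mathrm{Law}(z_{N+1}\mid z_1,\dots,z_N)-\gamma\big\|_{\rm TV}.$$
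This quantity is nondecreasing in $N$.

### 2.3 The exact law

Let $\nu_\lambda$ be the free additive convolution of the standard semicircle law with $\frac12(\delta_{\sqrt\lambda}+\delta_{-\sqrt\lambda})$. Its density is given explicitly in Appendix B.1. Define
$$\psi(\lambda)=\frac\lambda2-\frac14-\iint\ln|x-y|\,d\nu_\lambda(x)\,d\nu_\lambda(y),\qquad \kappa(t)=\sup_{\lambda\ge0}\Big\{\frac{\lambda t}2-\psi(\lambda)\Big\},$$
and
$$N_*=\kappa(\rho)\,\frac{L^2}{H}.$$

**Theorem 1 (Lifetime of a secret rotation).** Let $L\to\infty$ and $M\to\infty$ with $M=o(\ln L)$. Fix $\delta\in(0,1)$.

**(i)** There are systems with vanishing decoding error such that, for $N=\lfloor(1-\delta)N_*\rfloor$:

- $\mathrm{Adv}(N)\to0$;
- every estimator $\hat U(z_1,\dots,z_N)\in O(L)$ satisfies $\mathbb E\,(\mathrm{tr}(U^\top\hat U)/L)^2\to0$;
- if Eve runs the embedding with $\hat U$, then Bob attributes the result to Camille with vanishing probability.

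**(ii)** There is $\varepsilon=\varepsilon(\delta,\sigma)>0$ such that, for large $L$, every system with decoding error at most $\varepsilon$ has $\mathrm{Adv}(\lceil(1+\delta)N_*\rceil)>\varepsilon$.

Both statements also hold for zero-bit systems with false-alarm probability at most $e^{-H}$, where $H\to\infty$ and $H=o(\ln L)$.

The constant behaves as $\kappa(\rho)=\frac12\ln\frac1\sigma-\frac18+o(1)$ when $\sigma\to0$, and as $\kappa(\rho)\sim1/(4\sigma^4)$ when $\sigma\to\infty$. A larger constant gives an upper bound for every payload.

**Proposition 1 (No perfect security).** Let $L,M\to\infty$ at any relative speed. If the decoding error and $\mathrm{Adv}(N)$ both vanish, then
$$N\le\big(\tfrac12\ln(1+\sigma^{-2})+o(1)\big)\,L^2/H .$$

At a positive rate $R=M/L$, the security ratio $N/L$ is therefore asymptotically at most $\log_2(1+\sigma^{-2})/(2R)$. This applies in particular to the regime of SSB that is perfectly secure against PCA.

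## 3 Trading seeds for Gaussian noise

### 3.1 The reference channel

Let $G$ be an $L\times L$ matrix with independent $\mathcal N(0,1/L)$ entries, and put
$$\psi_L(\lambda)=n^{-1}D_{\rm KL}(\sqrt\lambda\,U+G\,\|\,G).$$

**Proposition 2 (Denoising a rotation).** We have $\psi_L\to\psi$ pointwise. The function $q=2\psi'$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. Moreover $\kappa(t)\ge t^2/16$, and $\kappa$ is a convex function of $t^2$.

The limit is an instance of rotationally invariant matrix denoising [17, 18], and we include a short derivation. Convexity in $t^2$ is the property that lets a quadratic watermark be optimal.

### 3.2 Approximate convexity

Fix $\tau\in[\frac12,1)$. Let $\ell_0$ be a probability density with respect to $\gamma$ such that
$$n^{-o(1)}\le\ell_0\le n^{o(1)}. \tag{1}$$
Put $\ell=T_\tau\ell_0$ and $\ell_V(z)=\ell(V^\top z)$.

A *feature* is a continuous map $\phi$ from $O(L)$ to a separable Hilbert space such that $\langle\phi(V),\phi(V')\rangle$ depends only on $V^\top V'$ and $|\phi|\le n^{o(1)}$. Take a fixed number of features $\phi_1,\dots,\phi_r$, where
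$$\phi_1(V)=V/\sqrt L,\qquad \phi_r(V)=\ell_0(V^\top\cdot)\in L^2(\gamma).$$

For $x=(\beta,\lambda_1,\dots,\lambda_r)\in[0,\infty)^{r+1}$, the data $D$ consist of:

- a Poisson number, with mean $\beta n$, of seeds with density $\ell_U$;
- the paths $Y_j(u)=\sqrt n\,u\,\phi_j(U)+W_j(u)$ for $u\le\lambda_j$, where the $W_j$ are independent cylindrical Brownian motions.

The likelihood ratio of $D$ against pure noise is
$$\mathcal Z=\int\prod_i\ell_V(z_i)\prod_j\exp\Big(\sqrt n\,\langle\phi_j(V),Y_j(\lambda_j)\rangle-\tfrac12n\lambda_j|\phi_j|^2\Big)\,dV .$$
Set $F(x)=n^{-1}\mathbb E\ln\mathcal Z$. In particular, $F(0,\lambda,0,\dots,0)=\psi_L(\lambda)$.

**Theorem 2 (Approximate convexity).** Let $c=(1/\tau-1)/200$. For large $L$, uniformly over $\theta\in[0,1]$ and $x,x'$ in a fixed bounded set,
$$F((1-\theta)x+\theta x')\le(1-\theta)F(x)+\theta F(x')+2n^{-c}.$$

The Hessian of $F$ is a positive semidefinite matrix up to an error in one entry. Hypercontractivity bounds this error by a power greater than two of a posterior covariance. That covariance can be large at a phase transition, but it is small wherever a quadratic touches $F$ from above, and such points suffice to test convexity. The use of contact points to obtain concentration comes from the Hamilton–Jacobi method of [16, 14].

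Taking a tangent at the reference channel gives the inequality behind Theorem 1(ii).

**Proposition 3 (Robustness forces leakage).** Fix $t,\mu\in(0,1)$. Suppose that a set $\mathcal A$ has $\gamma(\mathcal A)\le e^{-H}$ and $\int_{\mathcal A}T_t\ell\,d\gamma\ge1-\mu$, where $H=o(\ln n)$. Then, for bounded $\beta$,
$$F(\beta,0,\dots,0)\ge\beta\big((1-\mu)H-2\big)-\kappa(t)-o(1).$$

## 4 An optimal quadratic construction

The construction perturbs the covariance of the seed very slightly, in all directions at once. Quadratic detectors were used for security in asymmetric watermarking [19]. Giving each message many interchangeable signals follows Wyner's wiretap coding [20].

### 4.1 Embedding and decoding

By Proposition 2, the tangent in the variable $t^2$ provides $w\ge0$ such that
$$\kappa(t)\ge\kappa(\rho)\big((1+w)t^2/\rho^2-w\big)\qquad(0\le t\le1). \tag{2}$$
For a small constant $\mu>0$, set
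$$J=\lceil e^{(w+\mu)H}\rceil,\qquad \tfrac12\rho^2b^2=(1+w+2\mu)H,\qquad \tfrac12b_0^2=(1+w+\tfrac32\mu)H .$$
For symmetric matrices, write
$$\langle S,S'\rangle=\frac{\mathrm{tr}(SS')}L,\qquad \chi_S(x)=\frac{x^\top Sx-\mathrm{tr}\,S}{\sqrt{2L}}.$$

We need $J'=2^MJ=n^{o(1)}$ public matrices with the following property, akin to that of a quantum expander [21].

**Lemma 1.** There are symmetric matrices $A_1,\dots,A_{J'}$ with $\|A_a\|_{\rm op}\le3$ and $|\langle A_a,A_{a'}\rangle-1_{a=a'}|\le L^{-1/2}$ such that, for every $W\in O(L)$,
$$\sum_{a,a'}\Big(\langle A_a,WA_{a'}W^\top\rangle-(\mathrm{tr}\,W/L)^2\,1_{a=a'}\Big)^2=O(\ln^2J').$$

Each message owns $J$ indices. To embed it, Alice picks one of its indices $a$ uniformly and draws
$$x\sim\mathcal N\big(0,(I-b\sqrt{2/L}\,A_a)^{-1}\big).$$
This law has density $\ell^a\propto\exp(b\chi_{A_a})$ with respect to $\gamma$. On input $y$, the decoder finds the largest $\chi_{A_a}(y)$. It returns the owner of that index if the value exceeds $b_0$, and rejects otherwise. Decoding takes $L^{2+o(1)}$ operations.

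### 4.2 Theoretical analysis

**Proposition 4 (Robustness and fidelity).** The decoding error vanishes. For every key and message, the fidelity loss of [1], namely $D_{\rm KL}(\gamma\,\|\,\text{seed law})$, is $O(M)$.

**Proposition 5 (Security).** If $\mu$ is small enough in terms of $\delta$ and $\sigma$, the three conclusions of Theorem 1(i) hold.

## 5 Conclusion

For slowly growing payloads, the product of the payload and the number of protected images has an exact optimum, $\kappa(\rho)L^2$ nats. A system with Gaussian components and a quadratic decoder attains it.

The result has limits. The constant is proved only for $M=o(\ln L)$, and whether it persists for longer messages is open. The converse gives recognition of new images by an attacker with unlimited computation, rather than an efficient or complete forgery. The positive result concerns what Eve can do with the key and with new seeds. It does not claim that her whole batch looks unwatermarked, and it does not cover attacks that perturb a stolen image or query the decoder.

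## A Notation

Limits are taken as $L\to\infty$. Densities on $\mathbb R^L$ are with respect to $\gamma$. The channels $T_t$ preserve $\gamma$, commute with rotations, and satisfy $T_sT_t=T_{st}$.

A bar denotes a posterior mean given $D$, and $\mathrm{Cov}$ a posterior covariance. The density of the next seed given $D$ is $p=\overline{\ell_V}$. For covariance operators, $\|\cdot\|$ is the Hilbert–Schmidt norm.

We use Nelson's hypercontractive inequality in the form $\|T_\tau f\|_{1+1/\tau}\le\|f\|_2$, valid in every dimension.

## B Proofs

### B.1 Proposition 2: denoising a rotation

**The limit.** We use two known facts about symmetrized empirical laws of singular values.

- That of $\sqrt\lambda\,U+G$ converges in probability to $\nu_\lambda$ [22].
- That of $G$ satisfies a large deviation principle at speed $n$, with rate $\frac12\int x^2d\nu-\iint\ln|x-y|\,d\nu\,d\nu-\frac34$ [23].

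Both hold in the Wasserstein distance $W_1$, because second moments are exponentially tight.

The log-likelihood ratio is $\Lambda(Y)=\ln\int e^{L\sqrt\lambda\,\mathrm{tr}(V^\top Y)}dV-n\lambda/2$. It depends only on the singular values and is $n\sqrt\lambda$-Lipschitz for $W_1$. The $\epsilon$-ball $\mathcal B$ around $\nu_\lambda$ has probability $1-o(1)$ under the planted law. Hence, on $\mathcal B$,
$$\Lambda=-\ln\mathbb P(G\in\mathcal B)+O(n\epsilon).$$
Let $L\to\infty$ and then $\epsilon\to0$. Since $\Lambda/n$ is uniformly integrable and $\int x^2d\nu_\lambda=1+\lambda$, we obtain $\psi_L\to\psi$.

**The derivative.** Let $\mathcal H(x)=\mathrm{p.v.}\int d\nu_\lambda(y)/(x-y)$. The free de Bruijn identity [24] says that adding semicircular variance increases the logarithmic energy at rate $2\int\mathcal H^2d\nu_\lambda$. Rescaling, and using $\int2x\mathcal H\,d\nu_\lambda=1$, gives
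$$q(\lambda)=\int\xi^2\,d\nu_\lambda,\qquad \xi=(x-2\mathcal H(x))/\sqrt\lambda .$$

By [25], $\nu_\lambda$ has density $v/\pi$ at $x=u+\mathcal H$, where
$$\frac12\sum_\pm\frac1{(u\pm\sqrt\lambda)^2+v^2}=1,\qquad \mathcal H=\frac12\sum_\pm\frac{u\pm\sqrt\lambda}{(u\pm\sqrt\lambda)^2+v^2}.$$
Put $s=u^2+v^2+\lambda$ and $\Delta=s-(s-2\lambda)^2$. These equations become
$$4\lambda u^2=s^2-s,\qquad 4\lambda v^2=\Delta,\qquad s=\frac1{1-\xi^2},\qquad x=\frac{\xi(s-\lambda)}{\sqrt\lambda}.$$
Define $\mathcal I[f]=\frac1{2\pi\lambda}\int_{-1}^1f\sqrt{\Delta_+}\,d\xi$. Changing variables gives $q=\mathcal I[\xi^2(2s^2-s-\lambda)]$.

Using $\xi\partial_\xi=2s(s-1)\partial_s$, one checks that
$$\partial_\lambda\frac{(2s^2-s-\lambda)\sqrt\Delta}{\lambda}+\partial_\xi\frac{\xi(s+2\lambda)\sqrt\Delta}{2\lambda^2}=0 .$$
Integration by parts then yields $\lambda q'=\mathcal I[\xi^2(s+2\lambda)]>0$.

On the support, $s\le2\lambda+\frac12+\sqrt{2\lambda+\frac14}\le1+4\lambda$. Thus $q\le4\lambda$, so $\psi\le\lambda^2$ and $\kappa(t)\ge t^2/16$. The limiting mean squared error for $\phi_1(U)$ is $1-q$, so comparison with the linear estimator gives $q\ge\lambda/(1+\lambda)$. Since also $\xi^2<1$, the function $q$ is the stated bijection.

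**Convexity in $t^2$.** We have $\kappa'(q(\lambda))=\lambda/2$. It therefore suffices that $q(\lambda)/\lambda$ be nonincreasing, that is,
$$E:=q-\lambda q'=\mathcal I[\xi^2(2s^2-2s-3\lambda)]\ge0 .$$
Integrating the derivative of $\xi^{2j+1}\Delta_+^{3/2}/s$ gives, for $j=0,1,2$,
$$\mathcal I\Big[\xi^{2j}\Big(2s^2-(2\lambda+2-j)s-4\lambda^2-j(4\lambda+1)+\frac{(6+4j)\lambda^2}s\Big)\Big]=0. \tag{3}$$

Subtracting (3) with $j=1$ from $(2-2\lambda)E$, we find
$$(2-2\lambda)E=\mathcal I\big[\xi^4\big(10\lambda^2-(2\lambda-1)(2s^2-s)\big)\big].$$
This settles $\lambda\le\frac12$. For $\frac12\le\lambda\le\frac34$, identity (3) with $j=2$ replaces $2s^2-s$ by
$$(2\lambda-1)s+4\lambda^2+8\lambda+2-14\lambda^2/s .$$
Here $s\le10/3$, so this expression is at most $(44\lambda-4)/3$. We conclude because $30\lambda^2\ge(2\lambda-1)(44\lambda-4)$ on this interval.

For $\lambda\ge\frac34$, identity (3) with $j=0$ gives $E=\mathcal I[R(s)/s]$, where
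$$R(s)=(2\lambda-2)s^2+(4\lambda^2-3\lambda+2)s+3\lambda-6\lambda^2=2(1-\lambda)\Delta+\lambda(4\lambda-3)(3s-2\lambda-1).$$
If $\lambda\le1$, the last expression is nonnegative on the support. If $\lambda\ge1$, then $s\ge\lambda$ on the support, $R$ is increasing, and $R(\lambda)=\lambda(\lambda-1)(6\lambda-5)\ge0$. ∎

The parametrization also gives the asymptotics stated after Theorem 1. As $\lambda\to0$, we have $\xi^2\sim\lambda x^2$, so $q\sim\lambda$. As $\lambda\to\infty$, the two halves of $\nu_\lambda$ approach semicircles of variance $\frac12$ centered at $\pm\sqrt\lambda$. The logarithmic energy is then $\frac14\ln(2\lambda)-\frac18+o(1)$.

### B.2 Theorem 2: approximate convexity

**Derivatives.** Poisson differentiation and the I-MMSE formula give
$$\partial_\beta F=\mathbb E\int p\ln p\,d\gamma,\qquad \partial_jF=\tfrac12\mathbb E|\bar\phi_j|^2 . \tag{4}$$
Both are nonnegative and increase when data are added. Hence $F$ is nondecreasing, convex in each coordinate, and $n^{o(1)}$-Lipschitz.

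Give $\beta$ the index $0$ and put $\phi_0(V)=\ell_V/\sqrt p$. An increment of $Y_k$ moves $\bar\phi_j$ by $\sqrt n\,\mathrm{Cov}(\phi_j,\phi_k)$ applied to a Brownian increment. A new seed $z$ moves it by $\mathrm{Cov}(\phi_j,\ell_V(z))/p(z)$. Therefore
$$\partial_j\partial_kF=\tfrac n2\,\mathbb E\|\mathrm{Cov}(\phi_j,\phi_k)\|^2\qquad\text{for }(j,k)\ne(0,0). \tag{5}$$

The remaining entry is $n$ times the conditional mutual information of two new seeds. With $K(z,z')=\mathrm{Cov}(\ell_V(z),\ell_V(z'))$ and $f(u)=(1+u)\ln(1+u)-u$,
$$\partial_0^2F=n\,\mathbb E\iint f\Big(\frac{K(z,z')}{p(z)p(z')}\Big)p(z)p(z')\,d\gamma\,d\gamma .$$
Let $\alpha=1+1/\tau\in(2,3]$. We have $f(u)\ge u^2/2-|u|^\alpha$ for $u\ge-1$, and the quadratic term gives exactly the right side of (5) for $(0,0)$. Also, $K$ is $T_\tau\otimes T_\tau$ applied to the kernel of $\mathrm{Cov}(\phi_r)$. Hypercontractivity gives $\|K\|_\alpha\le\|\mathrm{Cov}(\phi_r)\|$.

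The matrix $(\|\mathrm{Cov}(\phi_j,\phi_k)\|^2)_{j,k}$ is positive semidefinite. Indeed, it is the Gram matrix of the variables $\langle\phi_j(V)-\bar\phi_j,\phi_j(V')-\bar\phi_j\rangle$, where $V,V'$ are independent posterior samples. Using (1), we obtain, for bounded $v$,
$$v^\top\nabla^2F\,v\ge-n^{1+o(1)}\,\mathbb E\|\mathrm{Cov}(\phi_r)\|^\alpha . \tag{6}$$

Put $h=n^{-1/8}$. Call $x$ *regular in direction $j\ge1$* if $\lambda_j\ge h$ and
$$F(x+he_j)+F(x-he_j)-2F(x)\le h^{3/2}.$$

**Lemma 2 (Concentration at regular points).** If $x$ is bounded and regular in direction $j$, then with probability at least $1-e^{-n^{1/4}}$,
$$\|\mathrm{Cov}(\phi_j)\|_{\rm op}\le n^{-1/20},\qquad \big||\bar\phi_j|^2-2\partial_jF(x)\big|\le n^{-1/20}.$$

*Proof.* By invariance, the law of $\ln\mathcal Z$ given $U$ does not depend on $U$. As a function of the Gaussian noise, $\ln\mathcal Z$ is $n^{1/2+o(1)}$-Lipschitz. Adding or changing one seed moves it by $o(\ln n)$. Gaussian, bounded-difference and Poisson concentration show that, at any bounded parameter, $|\ln\mathcal Z-nF|\le n^{3/4}$ except with probability $\exp(-n^{1/2-o(1)})$.

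Write $\phi=\phi_j$, and let $\bar\phi_u$ be its posterior mean when $Y_j$ is observed up to time $u$. Itô's formula gives
$$d\ln\mathcal Z=\sqrt n\,\langle\bar\phi_u,dW_j\rangle+\tfrac n2\big(|\phi|^2-|\phi(U)-\bar\phi_u|^2\big)\,du .$$
The martingale term obeys the same deviation bound. By regularity and convexity in $\lambda_j$, both difference quotients of step $h$ are within $n^{-1/16}$ of $\partial_jF$.

Put $e=|\phi|^2-2\partial_jF$. For each of the windows $I=[\lambda_j-h,\lambda_j]$ and $I=[\lambda_j,\lambda_j+h]$, it follows that
$$\frac1h\int_I|\phi(U)-\bar\phi_u|^2\,du=e+O(n^{-1/16})$$
except with probability $\exp(-n^{1/2-o(1)})$. By Markov's inequality, the conditional expectations given $D$ satisfy the same estimates outside an event of probability $e^{-n^{1/4}}$.

Let $C=\mathrm{Cov}(\phi)$. In the first window, $\bar\phi_u$ is a function of $D$. Its conditional squared error is at least $\mathrm{tr}\,C$, so
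$$\mathrm{tr}\,C\le e+O(n^{-1/16}).$$
In the second window, at time $\lambda_j+v$, the increment of $Y_j$ estimates the coordinate along the top eigenvector of $C$ with variance $1/(nv)$. The conditional squared error is thus at most $\mathrm{tr}\,C-\|C\|_{\rm op}+\min(\|C\|_{\rm op},1/(nv))$. Averaging over $v$ gives
$$e\le\mathrm{tr}\,C-\|C\|_{\rm op}+O(n^{-1/16}).$$
The two inequalities prove the lemma, since $\mathrm{tr}\,C=|\phi|^2-|\bar\phi|^2$. ∎

*Proof of Theorem 2.* Put $g=n^{-c}$ and suppose that the inequality fails. Translate $x$ and $x'$ by $g^{3/2}(1,\dots,1)$. Convexity is still violated by at least $g$. With $v=x'-x$, maximize
$$\Phi(u,y)=F(x+uv+y)-(1-u)F(x)-uF(x')-gu(1-u)-g^{-2}|y|^2$$
over $u\in[0,1]$ and $|y|\le g^{3/2}/2$.

We have $\Phi(\theta,0)\ge3g/4$, whereas $\Phi\le n^{o(1)}g^{3/2}$ for $u\in\{0,1\}$. Comparison with $y=0$ shows that a maximizer has $|y|\le n^{o(1)}g^2$. The maximizer is therefore interior.

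At the corresponding point $x^*=x+uv+y$, maximality in $u$ gives
$$v^\top\nabla^2F(x^*)\,v\le-2g .$$
Maximality in $y$ shows that $x^*$ is regular in direction $r$ and that $\partial_r^2F(x^*)\le2g^{-2}$. By (5), $n\,\mathbb E\|\mathrm{Cov}(\phi_r)\|^2\le4g^{-2}$.

On the event of Lemma 2, the inequality $\|C\|^2\le\|C\|_{\rm op}\,\mathrm{tr}\,C$ gives
$$\|\mathrm{Cov}(\phi_r)\|^{\alpha-2}\le n^{-(\alpha-2)/40+o(1)}=g^5n^{o(1)}.$$
The complementary event contributes negligibly to (6). Hence $v^\top\nabla^2F(x^*)\,v\ge-g^3n^{o(1)}$, a contradiction. ∎

### B.3 Proposition 3: robustness forces leakage

Write $F(\beta,\lambda)$ when only $\lambda_1=\lambda$ is nonzero. Fix $t'\in(t,1)$ and choose $\lambda_0$ with $q(\lambda_0)=t'$.

Along the grid $\lambda_0+ih$, the second differences of $\psi_L$ sum to at most $h/2$. So there is $i\le\lceil n^{1/10}\rceil$ for which $(0,\lambda)$, with $\lambda=\lambda_0+ih$, is regular in direction 1. Then $\lambda\to\lambda_0$, and convexity gives $t_L:=2\psi_L'(\lambda)\to t'$.

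**The reference channel lets Eve simulate Bob.** Given $Y_1$, apply $\bar U^\top$ to a seed $z=Ux$. The result is $Bx$, where $B=\bar U^\top U$ is a contraction. It is independent of $x$, and its law is invariant under orthogonal conjugation.

Consequently, the direction of $Bx$ is uniform among the directions at a random cosine $c_1$ from $x$, and the law of $c_1$ does not depend on $x$. By Lemma 2, both $\mathrm{tr}\,B/L$ and $\mathrm{tr}(B^\top B)/L$ are within $n^{-\Omega(1)}$ of $t_L$ in mean square. By concentration on the sphere, $|c_1-\sqrt{t_L}|\le n^{-\Omega(1)}$ with probability $1-n^{-\Omega(1)}$.

Given $|x|=r$, the channel $T_{t_L}$ produces a random norm $r'$ and cosine $c_2$, with an otherwise uniform direction. When $x\sim\gamma$, the cosine $c_2$ satisfies the same estimate as $c_1$. Eve knows $r=|z|$, so she can draw $r'$ and output $r'Bx/|Bx|$.

Let $R_c$ be the operator on the sphere that averages over the points at cosine $c$. Its eigenvalues are the normalized Gegenbauer polynomials $\mathbb E(c+i\sqrt{1-c^2}\,\zeta)^k$, where $\zeta$ is one coordinate of a uniform point of $S^{L-2}$. Splitting at $|\zeta|=\frac12$ shows that
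$$\|R_{c_1}-R_{c_2}\|_{\rm op}=O(|c_1-c_2|+1/L)$$
on compact subsets of $(0,1)$.

For a test $f$ with values in $[0,1]$, the acceptance probabilities under Eve's channel and under $T_{t_L}$ therefore differ by
$$\big|\mathbb E\langle\ell(r\,\cdot),(R_{c_1}-R_{c_2})f(r'\,\cdot)\rangle\big|\le n^{-\Omega(1)}\sup\ell=n^{-\Omega(1)}.$$
Here $r$ is distributed as the norm of a standard Gaussian vector, and the inner product uses the uniform probability on the sphere. The same bound holds with $1$ in place of $\ell$.

Eve now applies $T_{t/t_L}$ and tests membership in $\mathcal A$. She accepts a watermarked seed with probability at least $1-\mu-n^{-\Omega(1)}$, and an independent Gaussian seed with probability at most $2e^{-H}$. Data processing and (4) give
$$\partial_\beta F(0,\lambda)\ge\Gamma:=(1-\mu)H-2 .$$

**Removing the reference channel.** Put $\theta=n^{-c/2}$ and $\lambda'=\lambda/(1-\theta)$. Convexity in $\beta$ and Theorem 2 give
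$$\psi_L(\lambda)+\theta\beta\Gamma\le F(\theta\beta,\lambda)\le\theta F(\beta,0)+(1-\theta)\psi_L(\lambda')+2n^{-c}.$$
Insert $\psi_L(\lambda')\le\psi_L(\lambda)+(\lambda'-\lambda)\psi_L'(\lambda')$ and divide by $\theta$:
$$F(\beta,0)\ge\beta\Gamma+\psi_L(\lambda)-\lambda\psi_L'(\lambda')-o(1)=\beta\Gamma-\kappa(t')-o(1).$$
Finally, let $t'\downarrow t$. ∎

### B.4 Proposition 1 and Theorem 1(ii)

**Lemma 3 (From prediction to advantage).** Let $\Omega$ be any random variable. Let $f_k$ be positive probability densities, determined by $(\Omega,z_1,\dots,z_{k-1})$ and bounded by $B$. Then
$$\sum_{k\le N}\mathbb E\ln f_k(z_k)\le I(\Omega;z_1,\dots,z_N)+N\ln2+N\,\mathrm{Adv}(N)\ln(1+B).$$
This remains true if the seeds first pass independently through a $\gamma$-preserving channel.

*Proof.* Average $\prod_kf_k(z_k)$ over an independent copy of $\Omega$. By the Donsker–Varadhan inequality, the expected logarithm decreases by at most the mutual information. The average factors as $\prod_k\tilde f_k(z_k)$, where $\tilde f_k\le B$ is a density depending only on earlier seeds. Finally,
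$$\mathbb E\ln(1+\tilde f_k(z_k))\le\mathbb E\int\ln(1+\tilde f_k)\,d\gamma+\mathrm{Adv}(N)\ln(1+B),$$
and the integral is at most $\ln2$. A $\gamma$-preserving channel cannot increase the advantage. ∎

**Lemma 4.** Fix $0<t<t'<1$, and let $P$ be any of the laws $P_{\mathbf m}$. If $K>0$ and $\gamma(\mathcal A)\le e^{-K}$, then
$$(T_tP)(\mathcal A)\le2\,\mathrm{Adv}(N)+\frac1K\Big(\frac n{2N}\ln\frac1{1-t'}+4\Big)+o(1).$$

*Proof.* Take $\Omega=\sqrt{t'}\,U+\sqrt{1-t'}\,G$. The Gaussian capacity bound gives $I(\Omega;U)\le\frac n2\ln\frac1{1-t'}$.

Given $U$ and $z=Ux$, the vector $\sqrt{t/t'}\,\Omega^\top z$ is $\sqrt t\,x$ plus white Gaussian noise of variance $t(1-t')|z|^2/(t'L)$. If this variance is at most $1-t$, add noise to reach $1-t$, and let $a_\Omega(z)$ be the probability of landing in $\mathcal A$. Otherwise put $a_\Omega(z)=0$. The second case has $\gamma$-probability $o(1)$. Thus
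$$\mathbb E\,a_\Omega(z_k)\ge(T_tP)(\mathcal A)-\mathrm{Adv}(N)-o(1),$$
while $a_0=\int a_\Omega\,d\gamma$ has mean at most $e^{-K}$.

Let $f$ be $a_\Omega/(2(a_0+e^{-K}))$ plus the constant in $[\frac12,1]$ that makes it a density. Then $\ln(1+\sup f)\le K+1$. By concavity of the logarithm,
$$\ln f\ge Ka_\Omega-\ln(1+a_0e^K)-\ln2 .$$
The middle term has mean at most $\ln2$. Apply Lemma 3 with $f_k=f$. ∎

*Proof of Proposition 1.* Some message has a decoding region of Gaussian measure at most $e^{-H}$. Apply Lemma 4 to it with $t=\rho$ and $K=H$, and let $t'\downarrow\rho$. ∎

*Proof of Theorem 1(ii).* Let $P$ be the law of such a message, and put $N=\lceil(1+\delta)N_*\rceil$. Choose $\mu\in(0,\frac14)$ and $\tau\in[\frac12,1)$ with $\tau^2>\rho$ and
$$\Delta_0:=(1-2\mu)^2-\frac{\kappa(\rho/\tau^2)}{(1+\delta)\kappa(\rho)}>0 .$$
Suppose that the decoding error and $\mathrm{Adv}(N)$ are both at most $\varepsilon\le\mu/4$.

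The set where the density of $T_\tau P$ exceeds $e^{AH}$ has Gaussian measure at most $e^{-AH}$. Since $n/N=O(H)$, Lemma 4 shows that its $T_\tau P$-probability is at most $\mu$, for a large constant $A=A(\mu,\tau,\sigma)$.

Eve applies $T_\tau$ to each seed and then, with probability $\mu$, replaces it by pure noise. The resulting unrotated law is a mixture that gives weight at least $1-\mu$ to a density $\ell_0$ with $\mu\le\ell_0\le2e^{AH}$. This density satisfies (1). She applies $T_\tau$ once more.

Call a seed *good* if it comes from this component. Good seeds have density $\ell_U$, with $\ell=T_\tau\ell_0$. After a further $T_{\rho/\tau^2}$, they are decoded wrongly with probability at most $(\varepsilon+\mu)/(1-\mu)\le2\mu$.

In Lemma 3, let $\Omega$ list the good seeds, so that the mutual information is at most $N\ln2$. For a good seed, let $f_k$ be its predictive density given the earlier good seeds. Otherwise let $f_k=1$.

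The left side of Lemma 3 is then the divergence of the good seeds from pure noise. Their number exceeds an independent Poisson variable of mean $(1-2\mu)N$ except with probability $e^{-\Omega(N)}$. So the left side is at least $nF((1-2\mu)N/n,0)-o(1)$. By Proposition 3,
$$(1-2\mu)N\big((1-2\mu)H-2\big)-n\kappa(\rho/\tau^2)-o(n)\le2N+N\varepsilon(AH+2).$$
Dividing by $NH$ gives $\Delta_0\le A\varepsilon+o(1)$. This is impossible when $\varepsilon<\Delta_0/A$.

Only one law and one region of measure at most $e^{-H}$ were used, so the zero-bit case is included. ∎

### B.5 Lemma 1 and Proposition 4

*Proof of Lemma 1.* Take independent Gaussian orthogonal ensemble matrices with off-diagonal variance $1/L$. The first two properties hold with high probability.

Fix $W$ and a $J'\times J'$ matrix $O$ of Frobenius norm one. The sum $\sum_{a,a'}O_{aa'}\langle A_a,WA_{a'}W^\top\rangle$ is a quadratic form in standard Gaussians. Its matrix has operator norm at most $2/L^2$ and Frobenius norm at most $2/L$. Its mean is
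$$\mathrm{tr}\,O\cdot\big((\mathrm{tr}\,W)^2+\mathrm{tr}(W^2)\big)/L^2=\mathrm{tr}\,O\cdot(\mathrm{tr}\,W/L)^2+o(1).$$
By the Hanson–Wright inequality, a deviation $u\ge1$ has probability at most $2e^{-\Omega(nu)}$.

Take $u$ to be a large multiple of $\ln J'$. Apply a union bound over a $\frac12$-net of matrices $O$, of size $5^{J'^2}=e^{o(n)}$, and a $1/J'$-net of $O(L)$ in operator norm, of size at most $(3J')^n$. Moving $W$ to its net changes each of the $J'^2$ entries by $O(1/J')$, which proves the claim. ∎

Expanding the Gaussian determinant gives, for $\|S\|_{\rm op}\le n^{o(1)}$,
$$\ln\int e^{\chi_S}d\gamma=\tfrac12\langle S,S\rangle+O(\|S\|_{\rm op}^3/\sqrt L). \tag{7}$$
For fixed $t\in(0,2]$, multiply by $t$ the difference between the covariance of $\ell^a$ and the identity. The resulting Gaussian has density proportional to $e^{\chi_S}$, where
$$\|S-tbA_a\|_{\rm op}=O(b^2/\sqrt L). \tag{8}$$
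For $t\le1$, this density is $T_t\ell^a$.

*Proof of Proposition 4.* By (7) and (8), under $T_\rho\ell^a$ the statistic $\chi_{A_{a'}}$ has the moment generating function of $\mathcal N(\rho b\,1_{a=a'},1)$, up to a factor $1+o(1)$, at arguments $O(b)$. Chernoff's bound gives a decoding error of at most
$$(1+o(1))\big(e^{-(\rho b-b_0)^2/2}+J'e^{-b_0^2/2}\big)\to0 .$$
By convexity and (7), the fidelity loss is at most $b^2/2+o(1)=O(M)$.

For a zero-bit system, keep only $J$ matrices. The false-alarm probability is then at most $(1+o(1))Je^{-b_0^2/2}\le e^{-H}$. ∎

### B.6 Proposition 5: security

Fix any message, and let $a$ range over its $J$ indices.

**Step 1: truncation.** By (8) with $t=2$, we have $J^{-1}\sum_a\ell^a=T_{1/2}\ell^*$ for a Gaussian mixture $\ell^*$. By (7) and Jensen's inequality,
$$\int(\ell^*)^k\,d\gamma\le e^{O(k^2b^2)}\qquad\text{for }1\le|k|\le\ln n .$$
Let $\ln B=b^{1/2}(\ln n)^{3/4}$. Since $b^2=o(\ln n)$, we have $B=n^{o(1)}$ and $(\ln B)^2/b^2\gg\ln n$. Clip $\ell^*$ to $[1/B,B]$ and renormalize. This gives a density $\ell_0$ satisfying (1), with $\|\ell_0-\ell^*\|_2=n^{-\omega(1)}$.

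The replacement changes the law of $O(n)$ seeds by $o(1)$ in total variation. For any fixed distribution of the key, it also changes $\int p\ln p\,d\gamma$ by $o(1)$. We may therefore use Section 3.2 with this $\ell_0$ and $\tau=\frac12$, and evaluate that integral with the original mixture. Take $r=3$ and $\phi_2(V)=(VA_aV^\top)_a$, with the inner product of Section 4.1 on each component.

**Step 2: a supporting plane.** Put
$$\beta_0=(1-\delta/2)\kappa(\rho)/H,\qquad x_0=(\beta_0,n^{-c/8},n^{-c/8},n^{-c/8}).$$
Let $x=(\beta,\lambda_1,\lambda_2,\lambda_3)$ maximize $F(x)-n^{c/4}|x-x_0|^2$. Then $|x-x_0|\le n^{-c/4+o(1)}$, so $x$ is interior, and
$$F(x+y)\le F(x)+\nabla F(x)\cdot y+n^{c/4}|y|^2 . \tag{9}$$
In particular, $x$ is regular in all three directions.

For bounded $x'$, write $x=\theta x'+(1-\theta)x''$ with $\theta=n^{-c/2}$. The point $x''$ lies in the orthant. Theorem 2, followed by (9) at $x''$, gives
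$$F(x')\ge F(x)+\nabla F(x)\cdot(x'-x)-o(1).$$
Put $\Gamma=\partial_\beta F(x)$ and $t=2\partial_1F(x)\in[0,1]$. Taking $x'=(0,\lambda,0,0)$ and using $F(x)\ge0$, we obtain, for every fixed $\lambda$,
$$\beta\Gamma\ge\lambda t/2-\psi(\lambda)-o(1). \tag{10}$$

**Step 3: what Eve sees in one new seed.** We claim that
$$\Gamma\le u_++o(1),\qquad u=\tfrac12b^2t^2-(w+\mu/2)H . \tag{11}$$

Since $\int p\ln p\,d\gamma=O(b^2)$ always, it suffices to consider data for which Lemma 2 holds in directions 1 and 2. Condition on such data, and let $U,V$ be independent posterior samples. Write
$$S_a(V)=VA_aV^\top,\qquad Q_{aa'}=\langle\bar S_a,\bar S_{a'}\rangle .$$
By Lemma 2, both $\langle S_a(U),S_{a'}(V)\rangle$ and $\langle S_a(U),\bar S_{a'}\rangle$ are within $n^{-\Omega(1)}$ of $Q_{aa'}$ in mean square. Likewise $\mathrm{tr}(U^\top V)/L$ is within $n^{-\Omega(1)}$ of $t$. All exponents obtained from (7) below are $O(b^2)=o(\ln n)$. We may thus replace these inner products by $Q_{aa'}$ inside them, at the cost of a factor $1+o(1)$.

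Lemma 1 gives $\|Q-t^2I\|_F^2=O(H^2)$. Call $a$ *typical* if row $a$ of $Q-t^2I$ has norm at most $J^{-1/4}$. The other indices form a fraction $O(H^2J^{-1/2})$.

The integral $\int p\ln p\,d\gamma$ is the average over $a$ of $\mathbb E\ln p(z)$, where $z$ has density $\ell^a_U$. Each term is $O(b^2)$ by Jensen's inequality and (7). Atypical indices therefore contribute $o(1)$.

For typical $a$, write $p=Y+e^\zeta X/H$, where
$$Y=\frac1J\sum_{a'\ne a}\overline{\ell^{a'}_V},\qquad X=\overline{\ell^a_V}\;e^{-b\chi_{\bar S_a}+b^2Q_{aa}/2},\qquad \zeta=b\chi_{\bar S_a}-\tfrac12b^2Q_{aa}-\ln\frac JH .$$
Equation (7) gives
$$\mathbb EY=\frac{1+o(1)}J\sum_{a'\ne a}e^{b^2Q_{aa'}}\le1+o(1).$$
It also gives $\mathbb EX=1+o(1)$, because the squared norm of $S_a(U)+S_a(V)-\bar S_a$ concentrates at $2-Q_{aa}$. Since $p\le(Y+X/H)(1+e^\zeta)$, Jensen's inequality yields, for every fixed $k\in(0,1)$,
$$\mathbb E\ln p\le o(1)+\mathbb E\ln(1+e^\zeta)\le o(1)+u_++k^{-1}\mathbb E\,e^{k(\zeta-u)} .$$
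By (7) again, and because $b^2(Q_{aa}-t^2)=o(1)$,
$$\ln\mathbb E\,e^{k(\zeta-u)}\le-\tfrac12k\mu H+k\ln H+\tfrac12k^2b^2+o(1).$$
This tends to $-\infty$ when $k$ is small, which proves (11).

**Step 4: the overlap vanishes.** Let $t_*$ be a limit point of $t$. Combining (10), (11), (2) and $t_*^2\le16\kappa(t_*)$ gives
$$\kappa(t_*)\le(1-\tfrac\delta2)\,\kappa(\rho)\Big((1+w+2\mu)\frac{t_*^2}{\rho^2}-w\Big)_+\le(1-\tfrac\delta2)\Big(1+\frac{32\mu\,\kappa(\rho)}{\rho^2}\Big)\kappa(t_*).$$
The first inequality shows that $\kappa(t_*)$ is finite. For small $\mu$, the last coefficient is less than one, so $t_*=0$. Thus $t\to0$. Then $u<0$ eventually, and (11) gives $\Gamma\to0$.

**Step 5: the three conclusions.** With probability $1-o(1)$, the data $D$ contain at least $N$ seeds, and additional data only help Eve. By (4) and Pinsker's inequality,
$$\mathrm{Adv}(N)\le\sqrt{\Gamma/2}+o(1)\to0 .$$

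For any estimator, put $W=U^\top\hat U$. Then
$$\mathbb E(\mathrm{tr}\,W/L)^2\le\mathbb E|\bar\phi_1|^2+\mathbb E\|\mathrm{Cov}(\phi_1)\|_{\rm op}+o(1)=t+o(1)\to0 .$$

Finally, suppose that Eve runs the embedding with $\hat U$, which draws a fresh uniform index $a$. By (7) and (8), Bob's statistic $\chi_{A_{a'}}$ obeys the Chernoff bound of a unit-variance Gaussian with mean $\rho b\,\langle A_{a'},WA_aW^\top\rangle$. By Lemma 1 and the preceding display, these means are $o(b)$ uniformly in $a'$, with probability $1-o(1)$ over $(W,a)$. Bob therefore accepts with probability at most
$$o(1)+(1+o(1))\,J'e^{-(b_0-o(b))^2/2}\to0 .$$
This proves Proposition 5 and, together with Proposition 4, Theorem 1(i). ∎
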